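# The 1-facets absorb a majority of the shots at large master knapsack polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shooting experiments on the master knapsack polytope of order $n\le150$ indicate that the 1-facets, about $n/6$ of exponentially many facets, absorb more than half of the shots. We prove this for all sufficiently large $n$.

We also prove that the remaining shots have a heavy tail. For $m$ between an absolute constant and $\sqrt n$, the facets with at least $m$ distinct coefficients absorb a fraction at least $\exp(-C\log^2m)$ of the shots. Consequently, for large $n$, even $2^{\sqrt n/3}$ facets miss a fraction at least $\exp(-O(\log^2n))$.

## 1 Introduction

The *master knapsack polytope* $P(K(n))$ is the convex hull of the nonnegative integer solutions of
$$\sum_{i=1}^n i\,t_i=n .$$
Its facets other than the nonnegativity constraints are the *knapsack facets*. Each can be written as $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$. Following Chopra, Shim and Steffy [3], we call $\xi$ a *$1/k$-facet* if $k$ is the least positive integer for which every coefficient other than $1/2$ is a multiple of $1/k$. The 1-facets are indexed by the integers $a$ with $n/3<a\le(n+1)/2$:
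$$\xi_i=0\ \ (i<a),\qquad \xi_i=\tfrac12\ \ (a\le i\le n-a),\qquad \xi_i=1\ \ (i>n-a). \tag{1}$$

A *shot* is a vector $v$ whose coordinates are absolute values of independent standard normal variables. It *hits* the knapsack facet that maximizes $v\xi$. The *size* of a family of facets is the probability that one of them is hit. This measure goes back to Kuhn [11]. Gomory, Johnson and Evans [6] applied it to cyclic group polyhedra, and Hunsaker [8] applied it to knapsack polytopes.

Shim and Johnson [16] observed for $n\le20$ that the 1-facets receive more than half of the hits. The experiment in [3] found the same for $5\le n\le150$, with the exceptions $n=6,12,18,24$. This observation is the main evidence that a few knapsack facets matter most. Later work ran larger experiments [4] and proved bounds on a different measure, the worst case gap [15]. To our knowledge, the observation itself has remained unproved. The closest probabilistic work we know is that of Rhee and Talagrand [14], who studied random bin packing through its dual functions.

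Section 2 expresses the shooting problem through a random walk. In Section 3 we prove
$$\liminf_{n\to\infty}\ \Pr(\text{a 1-facet is hit})>0.5005 .$$
The arcsine law alone gives about $0.39$. The rest comes from a dual solution that packs the peaks of a Brownian path into its valleys.

Section 4 shows that the concentration does not continue at a geometric rate. Facets with at least $m$ distinct coefficients have total size at least $\exp(-C\log^2m)$ for all $m_0\le m\le\sqrt n$. Section 5 records what remains open, and Section 6 concludes.

## 2 Characterization of the facet hit by a shot

**Theorem 2.1 (Aráoz [1], Hunsaker [8])** *The knapsack facets are the vertices of the polytope $\Xi_n$ defined by*
$$\xi_1=0,\qquad \xi_n=1,\qquad \xi_i+\xi_{n-i}=1,\qquad \xi_i+\xi_j\le\xi_{i+j}\quad(i+j<n).$$

Every $\xi\in\Xi_n$ is nondecreasing. Put $\xi_0=0$, $N=\lfloor(n-1)/2\rfloor$ and $w_i=v_i-v_{n-i}$ for $i\le N$. The $w_i$ are independent, identically distributed and symmetric. A shot maximizes $\sum_{i\le N}w_i\xi_i$ over $\Xi_n$, and the maximizer is almost surely unique.

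### 2.1 Facets as measures

Let $T_j=\sum_{i=j}^Nw_i$ and $T_{n+1-j}=T_j$ for $1\le j\le N+1$. Summation by parts gives
$$\sum_{i\le N}w_i\xi_i=\frac12\sum_{j=1}^nT_j(\xi_j-\xi_{j-1}). \tag{2}$$
Associate with $\xi\in\Xi_n$ the probability measure $\mu$ that has mass $\xi_j-\xi_{j-1}$ at the *grid point* $2j/(n+1)$. It is symmetric about $1$. Both $\xi$ and the floor function are nondecreasing and superadditive, so
$$\mu(0,y]\le\mu(z,z+y]\qquad(y,z\ge0,\ y+z<2). \tag{3}$$
For each grid point $a\in(2/3,1]$, the measure with mass $1/2$ at $a$ and at $2-a$ comes from a 1-facet.

### 2.2 Facets that vanish up to $n/4$

**Lemma 2.2** *Let $n/4<q\le N$. Suppose that $\xi_i=0$ for $i<q$ and $\xi_i+\xi_{n-i}=1$ for all $i$. Then $\xi\in\Xi_n$ if and only if $0\le\xi_q\le\dots\le\xi_N\le1/2$ and*
$$\xi_i+\xi_j+\xi_l\le1\qquad(q\le i,j,l\le N,\ \ i+j+l\le n). \tag{4}$$

**Proof.** By complementarity, superadditivity says that $\xi_i+\xi_j+\xi_l\le1$ whenever $i+j+l=n$. If one index is below $q$, this is a monotonicity constraint. Otherwise all three indices are at most $n-2q<n/2$. Monotonicity extends the inequality to $i+j+l\le n$. □

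## 3 Concentration on the 1-facets

**Theorem 3.1** *For all sufficiently large $n$, the 1-facets have size greater than $0.5005$.*

### 3.1 The Brownian limit

Let $B_n$ interpolate the values $T_j/\sqrt{N\operatorname{Var}w_1}$ at the grid points. By Donsker's theorem and Skorokhod's representation, we may assume that $B_n\to B$ uniformly on $[0,2]$ almost surely. Here $B(x)=W(|1-x|)$, and $W$ is a standard Brownian motion.

Let $s$ be the last time before $1/3$, and $s+e$ the first time after $1/3$, at which $W$ equals its running maximum. We use the classical decomposition at these times [5, 13]. The pair $(s,e)$ has density
$$\frac1{2\pi\,s^{1/2}e^{3/2}}\qquad(0<s<\tfrac13<s+e). \tag{5}$$
Given $(s,e)$, the following three processes are independent:

- $W(s)-W(s-\cdot)$, a Brownian meander of length $s$;
- $W(s)-W(s+\cdot)$, a Brownian excursion of length $e$;
- $W(s+e+\cdot)-W(s)$, a Brownian motion.

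Put $a=1-s$, $\tau=a-e$ and $\beta=B-B(a)$. If $\tau<0$, then $a$ is the unique maximizer of $B$ on $[0,1]$. Suppose that $\tau>0$. Then $\beta$ is negative on the *side valley* $(\tau,a)$, on its mirror image, and on the *central valley* $(a,2-a)$.

Let $H_z$ be the first passage time of the third process above $z$. It is a driftless subordinator with Lévy measure $(2\pi y^3)^{-1/2}dy$. Put $Y_z=(\tau-H_z)^+$. If $x\le\tau$ and $\beta(x)>z$, then $x\le Y_z$. Hence
$$\int_{(0,\tau]}\beta\,d\mu\le\int_0^\infty\mu(0,Y_z]\,dz. \tag{6}$$
We will pay for the intervals $(0,Y_z]$ by placing them in the valleys and using (3).

In each valley we follow a component $I_h$ of $\{|\beta|>h\}$ as the depth $h$ increases. In the side valley we keep the longer part at every split. In the central valley we keep the component containing $1$. The length $X_h=|I_h|$ is a pure jump Markov process. It jumps from $X$ to $(1-u)X$ at rate
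$$2\,(2\pi X)^{-1/2}u^{-3/2}(1-u)^{-3/2}\,du,\qquad 0<u\le\tfrac12\quad\text{(side)}, \tag{7}$$
$$\sqrt2\,(2\pi X)^{-1/2}u^{-3/2}(1-u)^{-1/2}\,du,\qquad 0<u<1\quad\text{(central)}. \tag{8}$$

Formula (7) is Bertoin's description of the fragmentation of a Brownian excursion by height [2, Section 4].

For (8), recall that the meander has density $\sqrt{\pi s/2}/\mathcal R_s$ with respect to a three-dimensional Bessel process $\mathcal R$ [9]. The last passage times $\ell_h$ of $\mathcal R$ have the law of $H$, and $\mathcal R_{\ell_h+\cdot}-h$ is an independent copy of $\mathcal R$ [12, 13]. Moreover,
$$\Pr(\ell_h<s\mid \mathcal R_t,\ t\le s)=(1-h/\mathcal R_s)^+ .$$
So, up to depth $h$ and on the event that it ends above $h$, the meander's last passage times have the law of $\ell$ weighted on $\{\ell_h<s\}$ by
$$E\Big[\frac{\sqrt{\pi s/2}}{\mathcal R_s-h}\ \Big|\ \ell_{h'},\ h'\le h\Big]=\sqrt{\frac{s}{s-\ell_h}} .$$
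This Doob transform multiplies the jump rates by $(1-u)^{-1/2}$. Since $X_h=2(s-\ell_h)$, we obtain (8).

### 3.2 A packing certificate

Fix constants $\kappa\in(0,1)$ and $r_0\in(0,1/2)$, to be chosen in Lemma 3.4. The packing has two stages. Stage 1 uses the side valley and stage 2 uses the central valley.

In a stage, the depth $h$ increases from $0$ and the level $z$ advances at a *speed* $c=dz/dh$. Write $R=Y_z/X_h$. The stage *fails* when $Y_z>0$ and $R\ge1$. It *succeeds* if $Y_z$ reaches or tends to $0$ without failure.

Stage 1 starts from $z=0$ with speed $\kappa$. The speed changes to $2\kappa$ whenever $R\le r_0$, and back to $\kappa$ whenever $R\ge1/2$. Each full cycle shrinks $X$ by a fixed factor. Hence there are only finitely many changes while $Y$ is bounded away from $0$.

If stage 1 fails, stage 2 continues from the level $z$ already reached, with speed $\kappa/2$.

**Lemma 3.2** *Almost surely, if $\tau<0$ or one of the stages succeeds, then a 1-facet is hit for all large $n$.*

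**Proof.** If $\tau<0$, then $B_n$ eventually attains its maximum at a grid point in $(2/3,1]$, and (2) gives the claim.

Suppose that a stage succeeds. Then $\tau<\max(e,2s)$. Choose $\gamma\in(0,e)$ so small that one valley contains a closed interval $J$ of length $\tau+\gamma$. Let $a_n$ maximize $B_n$ among the grid points of $[\tau+\gamma,1]$, and put $\beta_n=B_n-B_n(a_n)$. Then $a_n\to a>2/3$ and $\delta=\|\beta_n-\beta\|_\infty\to0$. It suffices to show, for large $n$, that $\int\beta_n\,d\mu\le0$ for every $\xi\in\Xi_n$.

By (3), $c\,\mu(0,Y_z]$ is at most $\kappa\mu(I_h)$ in stage 1 and at most $\frac\kappa2\mu(I_h)$ in stage 2. Use these bounds in (6) for $h>\delta$, and use $Y_z\le\tau$ for $h\le\delta$. By the symmetry of $\mu$,
$$2\int_{(0,\tau]}\beta\,d\mu\le\kappa V+5\delta\,\mu(0,\tau],\qquad V=\int_{(\tau,2-\tau)}(|\beta|-\delta)^+d\mu .$$
We have $\beta_n\le\beta+\delta$ everywhere, and $\beta_n\le0$ at the grid points of $[\tau+\gamma,2-\tau-\gamma]$. Therefore
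$$\int\beta_n\,d\mu\le7\delta\,\mu(0,\tau+\gamma]-(1-\kappa)V .$$
By (3), $V\ge(\min_J|\beta|-\delta)\,\mu(0,\tau+\gamma]$. So the right side is nonpositive once $\delta$ is small, uniformly in $\xi$. □

### 3.3 The failure probability of a stage

Let $\Sigma$ be a random variable on $[0,1)$ with a continuous density on $(0,1)$ and possibly an atom at $0$. For $0<r<1$ define
$$A(r)=E\big[(r-\Sigma)^{-1/2};\ \Sigma<r\big],\qquad U(r)=E\big[K(r,\Sigma);\ \Sigma>r\big],$$
where
$$K(r,\sigma)=\frac{2(2r-\sigma)^+}{\sqrt{r(\sigma-r)}}\ \ \text{in stage 1},\qquad K(r,\sigma)=\sqrt{\frac{2r}{\sigma-r}}\ \ \text{in stage 2}.$$

**Lemma 3.3** *Suppose that $cA(r)\ge U(r)$ whenever a stage runs at speed $c$ with $R=r$. If the stage starts with $R=r$, it fails with probability at most $\psi(r)=\Pr(\Sigma<r)$.*

**Proof.** From the value $r$, the process $R$ jumps to $[0,\sigma]$, where $\sigma<r$, at rate $\sqrt{2/(\pi X)}\,c\,(r-\sigma)^{-1/2}$. Integrating (7) or (8) over $u>1-r/\sigma$ shows that it jumps above $\sigma>r$ at rate $\sqrt{2/(\pi X)}\,K(r,\sigma)$.

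Stop the process when $R\ge1-\epsilon$ or $Y\le\epsilon$. Up to that time $\psi(R)$ changes only by jumps, and its drift is
$$\sqrt{2/(\pi X)}\,\big(U(R)-cA(R)\big)\le0 .$$
By optional stopping, failure with $Y>\epsilon$ has probability at most $\psi(r)/\psi(1-\epsilon)$. Let $\epsilon\to0$. □

For stage 1, let $\Sigma$ have the density
$$p(\sigma)=24\,g(\sigma)+\frac{0.3}{\sqrt{1-\sigma}},\qquad g(\sigma)=\sigma^2(1-\sigma)^3. \tag{9}$$
For stage 2, let it have mass $0.7$ at $0$ and density $0.15/\sqrt{1-\sigma}$ elsewhere.

**Lemma 3.4** *For suitable $\kappa<1$ and $r_0<1/2$, both choices satisfy the hypothesis of Lemma 3.3.*

**Proof.** We use the convex function
$$L(r)=\sqrt r\int_0^r\frac{d\sigma}{\sqrt{(1-\sigma)(r-\sigma)}}=\sqrt r\,\log\frac{1+\sqrt r}{1-\sqrt r}=2\sum_{j\ge0}\frac{r^{j+1}}{2j+1}.$$

*Stage 2.* Here
$$\sqrt r\,(A-2U)=0.7+0.15L(r)-0.3\sqrt2\,\pi r .$$
At $r=0.86$ this convex function exceeds $0.009$, and its derivative lies in $(0,0.004)$. So it exceeds $0.005$ on $(0,1)$. Since $\sqrt r\,U$ is bounded, $\sup 2U/A<1$.

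*Stage 1, $r\le1/2$.* We have $24g\le0.83$ and $1-\sigma\ge(2r-\sigma)/(2r)$. These give
$$U(r)\le\big(\tfrac83\cdot0.83+0.3\sqrt2\,\pi\big)r<3.55\,r .$$
Since $g(rt)\ge t^2g(r)$ for $0\le t\le1$, we also have $A(r)\ge\sqrt r\,(0.6+25.6\,g(r))$.

On $[1/4,1/2]$ the bracket is at least $1.275$, so $2A\ge2.55\sqrt r\ge3.6\,r$. On $(0,1/4]$ the bracket is at least $0.6+10.8r^2$. This exceeds $2\sqrt r$ by the arithmetic-geometric mean inequality, so $2A\ge4r$. Thus $\sup U/(2A)<1$ on $(0,1/2]$.

*Stage 1, $r\ge1/2$.* Beta integrals give $\sqrt r\,(A-U)=0.3F(r)$, where, with $y=1-r$,
$$F=80P-80Q+L-\pi(3r-1),$$
$$P=r^3\Big(\frac{16}{15}-\frac{96}{35}r+\frac{256}{105}r^2-\frac{512}{693}r^3\Big),$$
$$Q=2y^{7/2}\Big(\frac{32}{35}-\frac{832}{315}y+\frac{8704}{3465}y^2-\frac{1024}{1287}y^3\Big).$$
To three decimals, $F$ takes the following values.

| $r$ | .50 | .55 | .60 | .65 | .70 | .75 | .80 | .85 | .90 |
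|---|---|---|---|---|---|---|---|---|---|
| $F$ | .072 | .088 | .136 | .185 | .209 | .194 | .141 | .079 | .079 |

The cubic $P''/r$ is at most $0.14$ on $[1/2,1]$. The cubic $Q''/(2y^{3/2})$ is decreasing for $0\le y\le1/2$ and is at least $-0.82$ there. The series for $L$ gives $L''\le y^{-2}+(2y)^{-1}$. Hence $F''\le12+47+105$ on $[0.5,0.9]$. It follows that $F$ lies at most $164\cdot0.05^2/8<0.052$ below its piecewise linear interpolant, so $F>0$ on this interval.

On $[0.9,1)$, the function $Q$ decreases in $r$, while $80P'\ge-2.1$ and $L'\ge11.9$. So $F$ increases there.

As $r\to1$, $A$ tends to infinity and $U$ stays bounded. By continuity, $\sup U/A<1$ on $[r_0,1)$ for some $r_0<1/2$. Choose $\kappa$ above the three suprema. □

### 3.4 Proof of Theorem 3.1

Let $\Sigma$ have density (9), independently of $W$. Given $(s,e)$ with $\tau>0$, stage 1 fails with probability at most $\Pr(\Sigma e<\tau)$. Stage 2 then starts with $Y\le\tau$. By the strong Markov property and the independence of the central valley, it succeeds with probability at least $0.3\sqrt{(1-\tau/2s)^+}$.

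By Lemma 3.2 and Fatou's lemma, the lower limit of the size of the 1-facets is at least
$$\Pr(\tau\le\Sigma e)+0.3\,E\Big[\sqrt{(1-\tau/2s)^+};\ \tau>\Sigma e\Big]. \tag{10}$$

The condition $\tau\le\Sigma e$ means $e\ge(1-s)/(1+\Sigma)$. By (5), the first term of (10) equals
$$\frac2\pi\arcsin\frac1{\sqrt3}\cdot E\sqrt{1+\Sigma}.$$
The density $60g$ has mean $3/7$ and variance $3/98$, and the second derivative of $\sqrt{1+\sigma}$ is at least $-1/4$. Therefore
$$E\sqrt{1+\Sigma}\ge0.4\Big(\sqrt{\tfrac{10}7}-\tfrac3{784}\Big)+0.3\Big(\frac\pi2+1\Big)>1.24779 .$$
So the first term exceeds $0.48891$.

For the second term, put $t=1/(1+\Sigma)$, substitute $y=(1-3s)/e$, and integrate over $s$. The result is
$$\frac{0.3}{2\sqrt2\,\pi}\,E\int_0^1\frac{\sqrt{1-y}}{y}\log\frac{1-ty/3}{1-ty}\,dy\ \ge\ \frac{0.3}{2\sqrt2\,\pi}\,E\Big[\frac49t+\frac{16}{135}t^2+\frac{416}{8505}t^3\Big].$$
Since $E\Sigma=4/7$, Jensen's inequality lets us replace $t$ by $7/11$. The second term therefore exceeds $0.01159$, and (10) exceeds $0.5005$. □

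## 4 Facets with many distinct coefficients

**Theorem 4.1** *There are absolute constants $C$ and $m_0$ with the following property. If $m_0\le m\le\sqrt n$, then with probability at least $\exp(-C\log^2m)$ the facet hit vanishes for $i\le n/4$ and takes at least $m$ distinct values on $1,\dots,N$.*

**Corollary 4.2** *For sufficiently large $m\le\sqrt n$, every family of at most $2^{m/2}$ knapsack facets misses a fraction at least $\frac12\exp(-C\log^2m)$ of the shots.*

**Proof.** A facet as in Theorem 4.1 has at least $m-1$ indices $i\le N$ with $\xi_i>\xi_{i-1}$. By Lemma 2.2, any one such $\xi_i$ can be lowered, with $\xi_{n-i}$ raised accordingly. So the facet is hit only if all the corresponding $w_i$ are nonnegative, and its size is at most $2^{1-m}$. The family therefore covers at most $2^{1-m/2}$ of the probability in Theorem 4.1. □

To prove the theorem, we add a small drift to the walk and show that it forces the facet to follow a straight line very closely. The notation of Section 3 is not used below.

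### 4.1 Reduction to a packing of triples

Let $q$ be the least integer above $n/4$ such that $\sum_{i=j}^{q-1}w_i<0$ for all $j<q$. By the arcsine law, $q\le0.26n$ with probability bounded below by a positive constant. Condition on such a value of $q$. This does not change the law of $w_q,\dots,w_N$.

Summation by parts gives $\sum_{i<q}w_i\x i_i\le0$ for every $\xi\in\Xi_n$. By Lemma 2.2, setting these coefficients to zero preserves feasibility. So the facet hit, denoted by $\xi$ from now on, vanishes below $q$.

Define a queue $Z$ and its overflow $\nu$ by
$$Z_{N+1}=0,\qquad Z_i=(Z_{i+1}-w_i)^+,\qquad \nu_i=(w_i-Z_{i+1})^+\qquad(q\le i\le N).$$
We regard $\nu$ as a measure, and write $\|\cdot\|$ for the $\ell^1$ norm of a measure. For a symmetric measure $\lambda$ on triples, $\lambda_1$ denotes its first marginal.

**Lemma 4.3** *We have $\int\xi\,d\nu\ge\int(i/n)\,d\nu$. Moreover, $\nu=\lambda_1+\omega$, where $\omega\ge0$ is supported on $\{\xi_i=1/2\}$, and $\lambda\ge0$ is symmetric and supported on triples with $i+j+l\le n$ and $\xi_i+\xi_j+\xi_l=1$.*

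**Proof.** Note that $\sum_{j\ge i}\nu_j=T_i+Z_i$, and that $Z_i=0$ when $\nu_i>0$. Hence $\sum w_i\zeta_i\le\int\zeta\,d\nu$ for every nonnegative nondecreasing $\zeta$ on $[q,N]$. Equality holds if $\zeta$ jumps only where $\nu_i>0$.

Now let $\zeta\le1/2$ be any solution of (4), and put
$$\zeta'_i=\max\big(\{0\}\cup\{\zeta_j:j\le i,\ \nu_j>0\}\big).$$
Then $\zeta'$ satisfies the conditions of Lemma 2.2, so
$$\int\xi\,d\nu\ge\sum w_i\xi_i\ge\sum w_i\zeta_i'=\int\zeta'\,d\nu\ge\int\zeta\,d\nu .$$
Thus $\xi$ maximizes $\int\zeta\,d\nu$ subject to (4) and $\zeta\le1/2$. The first claim is the case $\zeta_i=i/n$. The second follows from linear programming duality and complementary slackness. □

### 4.2 A small drift

Let $\eta>0$ be a small absolute constant, fixed in Section 4.3. We take $m$ large in terms of $\eta$. Constants in $O(\cdot)$ do not depend on $\eta$ unless so indicated. Put
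$$b=\lfloor n/m^2\rfloor,\qquad M=\lfloor(n-3q)/b\rfloor-2,\qquad u(i)=\lfloor(i-q)/b\rfloor,\qquad x_i=\frac{u(i)}{M-1}.$$
Then $M=\Theta(m^2)$ and $0\le x_i\le2$.

The *cells* are the sets $\{i:u(i)=u\}$ for $0\le u<M$. An *edge* is a triple of indices with $x_i+x_j+x_l=1$. Every edge has $i+j+l\le n$. Conversely,
$$i+j+l\le n\quad\Longrightarrow\quad x_i+x_j+x_l\le1+4/M. \tag{11}$$

Divide the cells into $D=\lceil C_1\log^2M\rceil$ consecutive *blocks* of nearly equal size. Put
$$\Lambda=\sqrt{C_2D},\qquad \rho(t)=2(1-\eta)(1-t)+\eta .$$
The large constants $C_1$ and $C_2$ depend only on $\eta$. In the *drifted law*, each $w_i$ in a block is shifted by $\delta_i=\Lambda\rho(\bar x)/\sqrt n$, where $\bar x$ is the first value of $x$ in that block. The other $w_i$ are unchanged.

We need a weighted form of the matrix Khintchine inequality. Diagonal reweighting of this kind appears in Hsieh, Kothari and Mohanty [7].

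**Lemma 4.4** *Let $A_1,\dots,A_D$ be symmetric $M\times M$ matrices with nonnegative entries and row sums $r_d(u)$. Put $W_u=(\sum_dr_d(u)^2)^{1/2}$. For independent uniform signs $\epsilon_d$,*
$$E\max_{\|f\|_\infty,\|g\|_\infty\le1}\Big|\sum_d\epsilon_d\,f^{\mathsf T}A_dg\Big|\le2\sqrt{2\log(2M)}\sum_uW_u .$$

**Proof.** Discard the indices with $W_u=0$. Let $W'_y=\sum_{d,u}A_d(u,y)r_d(u)/W_u$, so that $\sum W'_y=\sum W_u$. Put $V=\operatorname{diag}(W+W')$ and $\tilde A_d=V^{-1/2}A_dV^{-1/2}$. For $z=V^{1/2}g$, the Cauchy–Schwarz inequality gives
$$\sum_d\|\tilde A_dz\|_2^2\le\sum_{d,u}\frac{r_d(u)}{W_u}\sum_yA_d(u,y)g_y^2=\sum_yW'_yg_y^2\le\|z\|_2^2 .$$
By [17, Theorem 4.1.1], the expected operator norm of $\sum\epsilon_d\tilde A_d$ is at most $\sqrt{2\log(2M)}$. The maximum in the statement is at most this norm times $\operatorname{tr}V$. □

Let $(U_1,U_2,U_3)$ be uniform on the triangle $\{U\ge0:\ U_1+U_2+U_3=1\}$. Thus $U_1$ has density $2(1-t)$. From now on, divide $\nu$, $\lambda$ and $\omega$ by $\Lambda Mb/\sqrt n=\Theta(\Lambda\sqrt n)$.

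**Lemma 4.5** *With probability at least $1/2$ under the drifted law, there are a nondecreasing map $\chi$ from $(0,1)$ to the indices in the cells and a symmetric measure $\pi\ge0$ on edges such that:*

*(a) $|x_{\chi(t)}-t|\le\eta^2$ for all $t$;*

*(b) $\big|\int f_ig_j\,d\pi-E[f_{\chi(U_1)}g_{\chi(U_2)}]\big|\le\eta^2$ whenever $|f|,|g|\le1$;*

*(c) $\nu$ is within $\eta^2$ in $\ell^1$ of the image of $\rho(t)\,dt$ under $\chi$;*

*(d) $\chi$ maps every set of length at least $1/4$ into no fewer than $\Omega(\sqrt{MD})$ cells.*

**Proof.** *Independent blocks.* Two queues driven by the same increments have overflows whose $\ell^1$ distance is at most the difference of their initial states. Restart the queue in every block from an independent stationary state. Call the new unnormalized overflow $\tilde\nu$, and set it to zero beyond the cells. The blocks are then independent, and $E\tilde\nu_i=\delta_i$.

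The undrifted indices contribute $O(\sqrt n)$ to the expected change of the overflow. A stationary queue with drift $\delta$ has mean at most $\operatorname{Var}(w_1)/(2\delta)$ [10]. So, by monotonicity, each restart contributes $O(\sqrt n/(\eta\Lambda))$. After normalization, the total expected change is
$$O\big(1/\Lambda+1/(\eta C_2)\big). \tag{12}$$

*Second moments.* Starting from an empty queue, the expected overflow at step $j$ is nonincreasing in $j$. Its sum over the first $j$ steps is at most $j\delta+O(\sqrt j)$. Since a positive overflow empties the queue, within a block we have
$$E\tilde\nu_i\tilde\nu_j\le\delta^2+O\big(\delta/\sqrt{1+|i-j|}\big).$$
The case $i=j$ follows from $E(w-y)_+^2=O(E(w-y)_+)$ for $y\ge-1$, which holds because the undrifted density is log-concave.

Put $a_i=\tilde\nu_i/(\delta_iMb)$, $\alpha_u=M\sum_{u(i)=u}a_i$ and $\ell=M/D$. If $C_2$ is large, then
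$$E\alpha_u=1,\qquad E\alpha_u\alpha_y\le1+\sqrt{\ell/(1+|u-y|)}. \tag{13}$$

Let $\chi$ be the quantile map of the probability measure proportional to $(a_i)$. By (13), each block sum of $\alpha$ has variance $O(\ell^2)$. Doob's inequality and monotonicity within blocks give
$$E\sup_{0\le t\le1}\Big|\sum_{x_i\le t}a_i-t\Big|=O(D^{-1/2}). \tag{14}$$
By Markov's inequality, (12) and (14) give (a) and (c) with probability at least $0.9$. Also $E\sum_u(\alpha_u/M)^2=O((MD)^{-1/2})$. With the Cauchy–Schwarz inequality, this gives (d) with probability at least $0.9$.

*Mixing.* Put $\pi(i,j,l)=2Ma_ia_ja_l$ on the edges that meet three distinct blocks. Averaging $f$ and $g$ within cells gives
$$\int f_ig_j\,d\pi=\frac2{M^2}\sum\bar f_u\bar g_y\,\alpha_u\alpha_y\alpha_z ,$$
where the sum is over $u+y+z=M-1$ in distinct blocks. We claim that the largest change, over $f$ and $g$, caused by replacing $\alpha_z$ with $1$ has expectation $O(\log M/\sqrt D)$.

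Color the blocks independently with the colors 1, 2, 3. By averaging over colorings, it suffices to treat the terms in which $u,y$ have the colors 1 and 2, in either order, and $z$ has color 3. For a block $d$ of color 3, let $A_d(u,y)=\alpha_u\alpha_y\alpha_z$ on such terms with $z\in d$. Condition on the colors 1 and 2, symmetrize, and apply Lemma 4.4. By independence, Jensen's inequality and (13),
$$EW_u\le\Big(\sum_d\sum_{z,z'\in d}\Big(1+\sqrt{\tfrac{\ell}{1+|z-z'|}}\Big)^2\Big)^{1/2}=O\Big(M\sqrt{\tfrac{\log M}{D}}\Big).$$
This proves the claim.

After the replacement, restoring the triples with a repeated block costs $O(1/D)$ in expectation, by (13). The resulting sum is
$$2\sum_{x_i+x_j\le1}a_ia_jf_ig_j .$$
Its distance from $E[f_{\chi(U_1)}g_{\chi(U_2)}]$ is of the order of the supremum in (14), when that is small. So (b) holds with probability at least $0.9$ if $C_1$ is large. □

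### 4.3 Rigidity

Write $\Delta g(i,j,l)=g_i+g_j+g_l$, and use the same notation for functions on $(0,1)$.

**Lemma 4.6** *If $|G|\le1$, there is $c=O(1)$ such that*
$$E\big(G(U_1)-c(U_1-\tfrac13)\big)^2\le\tfrac23\,E\big(\Delta G(U_1,U_2,U_3)\big)^2 .$$

**Proof.** The self-adjoint operator $G\mapsto E[G(U_2)\mid U_1=t]$ sends $t^j$ to $(1-t)^j/(j+1)$. Its eigenfunctions are therefore the orthonormal polynomials of $U_1$, with eigenvalues $(-1)^j/(j+1)$. In that basis,
$$E(\Delta G)^2=3\sum_j\Big(1+\frac{2(-1)^j}{j+1}\Big)G_j^2\ge\frac32\sum_{j\ne1}G_j^2 .$$
The polynomial of degree one is a multiple of $t-1/3$. □

**Lemma 4.7** *If $\eta$ is a sufficiently small absolute constant and (a)–(d) hold, then $\xi$ takes $\Omega(\eta\sqrt{MD})$ distinct values on $[q,N]$.*

**Proof.** By (b) and (c), $\|\pi_1-\nu\|=O(\eta)$. Since $\Delta\xi\le1$ on edges, $\int\xi\,d\nu\le1/3+O(\eta)$. Lemma 4.3 gives $\int\xi\,d\nu=\|\nu\|/3+\|\omega\|/6$. Hence
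$$\|\pi_1-\nu\|+\|\lambda_1-\nu\|=O(\eta). \tag{15}$$
For a slope $c$, put
$$h_i=\xi_i-\tfrac13-c(x_i-\tfrac13),\qquad \Phi(c,t)=\nu\{|h|>t\}.$$
If $0\le c\le1$, then $\Delta h\le0$ on the support of $\pi$. By (11), also $\Delta h\ge-4/M$ on the support of $\lambda$.

*Step 1. If $t\le1/200$ and $\Phi(c,t)\le1/200$, then $1/200\le c\le1$.*

We have $i/n=1/3+\gamma(x_i-1/3)+O(1/M)$, where $\gamma=1-3q/n\ge0.22$. Lemma 4.3 and (a)–(c) give
$$\frac13+\frac{\gamma\eta}6-O(\eta^2)\le\int\xi\,d\nu\le\frac{1-\eta}3+\eta\int_0^1\xi_{\chi(y)}\,dy+O(\eta^2).$$
So $\int_0^1\xi_{\chi(y)}\,dy\ge0.36$.

For $y\le0.3$ we have $\chi(y)\le n/3$, and hence $\xi_{\chi(y)}\le1/3$. Since $\xi$ is nondecreasing and at most $1/2$ on $[q,N]$, it follows that $\xi_{\chi(y)}\ge0.35$ for $y\ge0.9$.

The images of these two ranges each have $\nu$-mass at least $0.009$. So they contain indices $i$ and $j$, respectively, with $|h|\le1/200$. Then $1/150\le c(x_j-x_i)\le0.51$ and $0.59\le x_j-x_i\le1$, which gives the claim.

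*Step 2. If $0\le c\le1$ and $t\ge1/(\eta M)$, then some $c'$ satisfies $\Phi(c',t/200)=O(\Phi(c,t)+\eta)$.*

Put $\epsilon=\Phi(c,t)+\eta$, and let $g$ be $h/t$ truncated to $[-1,1]$. Outside sets of mass $O(\epsilon)$, we have $\Delta g\le0$ under $\pi$ and $\Delta g\ge-4\eta$ under $\lambda$. By (15),
$$\int\Delta g\,d\pi=\int\Delta g\,d\lambda+O(\eta)\ge-O(\epsilon).$$
Thus $\int(\Delta g)^2d\pi\le3\int|\Delta g|\,d\pi=O(\epsilon)$.

Expand the square and apply (b), and then apply Lemma 4.6 to $g\circ\chi$. By (a) and (c), we obtain $c_1$ with
$$\int\big(g_i-c_1(x_i-\tfrac13)\big)^2d\nu=O(\epsilon).$$
Chebyshev's inequality proves the claim with $c'=c+tc_1$.

*Step 3. If $0\le c\le1$ and $t\ge4/M$, then $\Phi(c,5t)=O(\Phi(c,t)^{3/2}+\eta)$.*

Let $S=\{|h|>t\}$, $S'=\chi^{-1}(S)$ and $p=\Pr(U_1\in S')=\Phi(c,t)+O(\eta)$. The set $S'$ has length at most $\sqrt p$, and $S'\cap(0,1/2]$ has length at most $p$. Since $U_1+U_2\le1$, we get $\Pr(U_1,U_2\in S')\le4p^{3/2}$.

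An edge with $h_i>2t$ has another index with $h<-t$. So (b) gives
$$\pi_1\{h>2t\}\le8p^{3/2}+2\eta^2 .$$
A triple in the support of $\lambda$ with $h_i<-5t$ has another index with $h>2t$. So
$$\lambda_1\{h<-5t\}\le2\lambda_1\{h>2t\}.$$
The claim now follows from (15).

*Step 4. Iteration.*

Choose a small absolute constant $\theta$, and then $\eta$ much smaller than $\theta$. Suppose that $0\le c\le1$, $1/(\eta M)\le t\le1$ and $\Phi(c,t)\le\theta$. Steps 2, 1 and 3, in that order, give $c'\in[1/200,1]$ with
$$\Phi(c',t/40)=O(\theta^{3/2}+\eta)\le\theta .$$
Start from $\Phi(0,1)=0$ and repeat. We end with a slope $c\ge1/200$ for which $|h|\le1/(\eta M)$ outside a set of $\nu$-mass at most $\theta$.

By (c) and (d), the remaining indices meet $\Omega(\sqrt{MD})$ cells. Two of them with the same coefficient lie within $O(1/\eta)$ cells of each other. This proves the lemma. □

### 4.4 Proof of Theorem 4.1

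For large $m$, Lemmas 4.5 and 4.7 give at least $m$ distinct values with drifted probability at least $1/2$. It remains to remove the drift.

The undrifted density of $w_i$ is proportional to
$$e^{-w^2/4}\int_{|w|/\sqrt2}^\infty e^{-y^2/2}\,dy .$$
Its negative logarithm $V$ is even, and $V''$ is a bounded function plus a point mass at $0$. A shift by $\delta$ therefore has relative entropy
$$\tfrac12E\big[V(w+\delta)+V(w-\delta)-2V(w)\big]=O(\delta^2).$$
The total relative entropy is $\mathcal H=O(\Lambda^2)=O_\eta(\log^2m)$.

By the data processing inequality, an event of drifted probability at least $1/2$ has original probability at least $\frac14e^{-2\mathcal H}$. Averaging over $q$ completes the proof. □

## 5 Remarks

**Other shot distributions.** The proof of Theorem 3.1 uses the law of the shot only through Donsker's theorem and the uniqueness of the maximizer. It therefore applies whenever the coordinates of $v$ are independent with a common density of finite variance.

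**What is not proved.** The constant $0.5005$ is only a lower bound, since the packing follows one component in each valley and ignores the others. We give no explicit threshold for $n$. We also do not prove the observation in [3] that the $1/k$-facets with $k$ dividing 6 or 8 absorb three quarters of the shots.

**Bounded denominators.** We do not know whether the $1/k$-facets with $k\le K$ absorb all but a vanishing fraction of the shots as $K\to\infty$, uniformly in $n$. A $1/k$-facet has at most $k+2$ distinct coefficients. So, for large $K$ and $n\ge(K+3)^2$, Theorem 4.1 shows that the fraction missed is at least $\exp(-O(\log^2K))$.

## 6 Conclusion

The majority observed in [16] and [3] holds for all sufficiently large orders: about $n/6$ explicit facets receive more than half of the shots. The remaining shots are spread widely. A family that misses less than $\exp(-C\log^2n)$ of the shots, for a suitable constant $C$, must contain $2^{\Omega(\sqrt n)}$ facets.
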